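# Slow Bayesian Learning from Undated Actions: Weak Signals and Partly Dated Histories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study normal-quadratic social learning by fully Bayesian agents who see the exact value of every past action, but not the order in which the actions were taken. With dates, agent $n$ aggregates all $n$ signals. Without dates, she aggregates between $\frac12\ln n$ and $C(\ln n)^3e^{Cn/\tau_0}$ of them, where $\tau_0$ is the ratio of prior precision to signal precision and $C$ is an absolute constant. When signals are weak, a population can therefore learn almost nothing even though its pooled signals would nearly reveal the state. We also obtain long-run rates at any fixed signal precision when some actions are dated and the others are located only between consecutive dated ones. If the gap after the $k$th dated action is $o(k/\ln^2k)$, precision grows like the number of dated actions, up to a factor of order $(\ln n)^3$. In that setting, delaying the release of undated actions restores the full-information rate.

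## 1 Introduction

We ask how much of the information in a history of choices is carried by its order. Agents act one at a time, and each chooses her best estimate of an unknown number. Every choice is posted exactly and permanently, but the list is sorted by size rather than by date. One can think of a display that shows the distribution of all forecasts submitted so far.

The question comes from Larson [9]. His agents see the average of past actions, and if old actions never leave that average, precision grows like $\ln n$ instead of $n$. He attributes this to missing context: an agent cannot tell who relied on whom. However, his model removes two things at once, the dates and everything about the actions other than their mean. He points out (footnote 6) that a sophisticated agent would use the clustering of undated actions to infer their order, and that the resulting inference problem looks extremely hard. His conclusion calls for a model of inference from partially ordered data. This leaves open whether the slowdown comes from the missing dates or from the crudeness of an average.

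We show, in two regimes, that missing dates alone destroy almost all of the information. Our agents are exactly Bayesian and use every clue in the record.

The first regime has no dates at all. Proposition 1 bounds the number of signals that agent $n$ aggregates by $C(\ln n)^3e^{Cn/\tau_0}$, where the prior is worth $\tau_0$ signals. The bound is polylogarithmic while $n$ is at most a constant multiple of $\tau_0$. It remains negligible relative to the prior up to $n=c\,\tau_0\ln\tau_0$, for a small constant $c$. For large $\tau_0$, a dated history would by then have removed nearly all prior uncertainty.

The second regime concerns the long run at fixed precision. Some actions carry dates, and each of the others is known only to lie between two consecutive dated actions. Suppose that the gap after the $k$th dated action is $o(k/\ln^2k)$. Proposition 2 shows that a late stretch of $B$ actions is then worth at most about $(\ln B)^3$ signals. For example, if $n^\gamma$ of the first $n$ actions are dated on a regular schedule, with $\frac12<\gamma<1$, then precision grows like $n^\gamma$ up to logarithms. We do not determine the long-run rate at fixed precision with no dates.

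We never compute the equilibrium, whose posteriors are sums over all orderings of the record. Instead we compare two predictions of the latest action. One uses the record just before that action arrives, and the other uses the record just after. The public learns only to the extent that the second prediction beats the first. A counting argument shows that, for any random sequence, the cumulative advantage of such hindsight is at most proportional to the range of the sequence, up to logarithms. Bayesian behavior in turn bounds the range by the square root of the amount learned. An amount that is bounded by its own square root, up to logarithms, is polylogarithmic.

With continuous actions and a dated history, each action reveals its author's signal. Vives [13] showed that observation noise slows learning to rate $n^{1/3}$. Dasaratha and He [3] showed that unobserved common predecessors can limit a large generation to a bounded number of signals. We follow them in measuring accuracy in units of signals. In those papers, as in [9], observations are jointly normal given the state and strategies are linear or log-linear. In our model no action is noisy or unobserved, and strategies are nonlinear.

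Unordered observations of discrete actions are studied by Banerjee and Fudenberg [1], Smith and Sørensen [11], and Callander and Hörner [2]. Monzón and Rapp [10] allow uncertain positions, and Zhao [14] allows garbled histories. These papers mainly concern whether learning is eventually complete, or whom agents imitate. Harel, Mossel, Strack and Tamuz [8] show that long-lived agents with coarse actions aggregate a vanishing share of their information in a large group. To our knowledge, no earlier work shows a slowdown for Bayesian agents who see a complete, undated record of continuous actions.

Our counting argument combines three familiar ideas. A multiset over a small alphabet has a short description, as in Varshney and Goyal [12]. Normal mixtures can be approximated with few components, as in Ghosal and van der Vaart [5]. Randomness can be stored in stacks so that order ceases to matter, as in Diaconis and Fulton [4].

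Section 2 presents the model. Section 3 treats the undated record and Section 4 the partly dated one. Section 5 gives two extensions, and Section 6 concludes. Proofs follow the references.

## 2 The Model

Nature draws $\theta\sim N(0,1/\tau_0)$. Agent $n=1,2,\dots$ receives a signal $s_n=\theta+\xi_n$, where the $\xi_n$ are independent standard normals, independent of $\theta$. Unit signal variance is a normalization, so large $\tau_0$ means weak signals. She knows her position, observes a record of earlier actions, and chooses $x_n$ to minimize the expectation of $(x_n-\theta)^2$. All of this is common knowledge. The environment is that of [9] with one signal per stage, no exit, and a proper prior. We consider two kinds of record.

**No Dates (ND)** Agent $n$ observes the multiset $A_{n-1}=\{x_1,\dots,x_{n-1}\}$.

**Partial Dates (PD)** There is a known schedule $1=d_1<d_2<\cdots$. Each past action of an agent $d_k$ is shown with its date. The actions between consecutive dated agents are shown as a separate multiset for each stretch, including the stretch in progress.

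In case PD, write $B_k=d_{k+1}-d_k$ and $K_n=\#\{k:d_k\le n\}$. In both cases we measure learning by
$$\kappa_n=E(x_n-\theta)^2,\qquad r_n=\frac1{\kappa_n}-\tau_0 .$$
Thus agent $n$ does as well as someone who observes $r_n$ independent signals. Throughout, $C$ denotes a positive absolute constant whose value may change from line to line.

## 3 Equilibrium

Each agent chooses her posterior mean. Her problem depends only on earlier strategies, so the equilibrium exists and is unique up to null sets.

Consider case ND. The observations in this paragraph hold for any prior with mean zero and variance $m\in(0,\infty)$. Let $\mathcal I_n$ be the information in $(A_{n-1},s_n)$, and define
$$x_n=E(\theta\mid\mathcal I_n),\qquad v_n=\operatorname{Var}(\theta\mid\mathcal I_n),\qquad y_n=E(\theta\mid A_n),$$
with $y_0=0$. Differentiating Bayes' rule gives
$$\partial x_n/\partial s_n=v_n>0. \tag{1}$$
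Agent $n$ knows both $A_{n-1}$ and $A_n$. Hence $y_{n-1}=E(x_n\mid A_{n-1})$ and $y_n=E(x_n\mid A_n)$. Decomposing $Ex_n^2$ in these two ways and summing, we get
$$Ey_N^2=\sum_{n=1}^N\Big[E(x_n-y_{n-1})^2-E(x_n-y_n)^2\Big]. \tag{2}$$
The first term is what agent $n$ learns from her signal. The second is what is forgotten when her action is mixed with the others. The records do not form a filtration, so $y_n$ need not be a martingale.

### 3.1 Benchmarks

If all actions are dated, (1) lets each agent recover every earlier signal, so $r_n=n$. If agents see only the mean of all past actions, Larson [9, Proposition 2] shows, with a diffuse prior, that learning is at rate $\ln n$.

### 3.2 The Speed of Learning in Case ND

**Proposition 1** *In case ND, for every $\tau_0>0$ and $n\ge3$,*
$$\tfrac12\ln n\;\le\; r_n\;\le\; C(\ln n)^3\,e^{Cn/\tau_0}.$$

Taking $c=1/(2C)$ gives the following consequence.

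**Corollary 1** *There is a $c>0$ such that, as $\tau_0\to\infty$ in case ND, the ratio of $\kappa_n$ to the prior variance tends to one, uniformly over $n\le c\,\tau_0\ln\tau_0$. With a dated history, this ratio tends to zero whenever $n/\tau_0\to\infty$.*

### 3.3 Why the Record Forgets

Three lemmas drive the upper bounds. In each, $N\ge3$ and $L=\ln N$. The first makes no reference to Bayesian behavior. It concerns predictions of $X_n$ that may use $X_n$ itself, but only as an anonymous member of $\{X_1,\dots,X_n\}$.

**Lemma 1** *(Hindsight) Let $X=(X_1,\dots,X_N)$ be integrable with density $f$. For each $n$, let $Y_n\in\mathbb R$ and $\sigma_n^2\ge\frac12$ be measurable functions of the multiset $\{X_1,\dots,X_n\}$, and put*
$$Q_n=\min\Big\{\frac{(X_n-Y_n)^2}{2\sigma_n^2},\,L\Big\}+\tfrac12\ln(2\pi\sigma_n^2).$$
*Then*
$$E\Big[-\ln f(X)-\sum_{n\le N}Q_n\Big]\le CL^{3/2}\Big(E\max_{n\le N}|X_n|+\sqrt L\Big).$$

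The second says that Doob's maximal inequality survives the loss of dates. The record forgets when a threshold was crossed, but it remembers whether it was crossed.

**Lemma 2** *(Range) In case ND, for any prior with mean zero and finite variance, $E\max_{n\le N}x_n^2\le4Ey_N^2$.*

Define $W_n=(x_n-y_n)/m$ and $G_N=Ey_N^2/m^2$. Combining the two lemmas gives our main tool.

**Lemma 3** *In case ND, take any prior with mean zero and variance $m\in(0,\infty)$, and any integrable $\sigma_n^2\ge\frac12$ that are functions of $A_n$. Then*
$$\sum_{n\le N}E\Big[\frac12+\ln\frac{v_n}{m}-\min\Big\{\frac{W_n^2}{2\sigma_n^2},L\Big\}-\frac12\ln\sigma_n^2\Big]\le CL^{3/2}\big(\sqrt{G_N}+\sqrt L\big). \tag{3}$$

For intuition, suppose that signals are very weak. Then $v_n\approx m$, the first term in (2) is about $m^2$, and $G_N$ is roughly the number of signals in the record. So (2) reads $G_N\approx\sum_n(1-EW_n^2)$. With $\sigma_n=1$, inequality (3) bounds this sum by a multiple of $L^{3/2}\sqrt{G_N}+L^2$, which forces $G_N=O(L^3)$. The proof of Proposition 1 controls the errors in these approximations, and they are the source of its exponential factor.

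## 4 Observing a Partly Dated Record (PD)

We now fix $\tau_0$ and let $n\to\infty$. As dated actions accumulate, each new signal becomes weak relative to public information, so no assumption on signal strength is needed.

**Proposition 2** *In case PD, fix any $\tau_0>0$ and suppose that $B_k=o(k/\ln^2k)$. There is a constant $C'$, depending on $\tau_0$ and the schedule, such that for all $n$,*
$$K_n\;\le\; r_n\;\le\; C'+C\sum_{k\le K_n}\ln^3(B_k+2).$$

**Corollary 2** *Fix any $\tau_0>0$ in case PD.*

*i) If every $B$th action is dated, then*
$$\frac1B\le\liminf_n\frac{r_n}n\le\limsup_n\frac{r_n}n\le\frac{C\ln^3(B+2)}B .$$

*ii) If $d_k=\lfloor k^{1/\gamma}\rfloor$ with $\frac12<\gamma<1$, then $r_n\ge n^\gamma-1$ and $r_n=O(n^\gamma\ln^3n)$.*

Larson's rate of learning is $\sum_{j\le n}1/P_j$, where $P_j$ is the size of the pool into which action $j$ is averaged. If we instead let $P_j$ be the length $B_k$ of the stretch containing action $j$, this sum is $K_n+O(1)$. Under the hypothesis of Proposition 2, the same formula therefore describes fully Bayesian agents up to logarithms, although nothing is averaged.

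Within a stretch, agents play the ND game with the current public belief as their prior. That belief is not normal, so we need a bound for general priors. Hold the equilibrium strategies of case ND fixed, and let $P_\theta$ denote probabilities in state $\theta$. The score and Fisher information of $\mathcal I_n$ are
$$h_n^\theta=E_\theta\Big(\sum_{j\le n}(s_j-\theta)\,\Big|\,\mathcal I_n\Big),\qquad F_n(\theta)=E_\theta(h_n^\theta)^2\le n .$$
A dated history would give $F_n(\theta)=n$.

**Proposition 3** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge3$ and $w=c_0/\sqrt{N\ln N}$. In case ND, let the prior $p$ have mean zero and variance $m\in(0,\infty)$, and suppose that*
$$\int_{|\theta|>w}\Big(1+\frac{\theta^2}m\Big)e^{2N\theta^2}\,dp(\theta)\le w^2. \tag{W}$$
*Then for every $n\le N$, we have $F_n(\theta)\le C\ln^3N$ for $|\theta|\le w$, and $\int F_n\,dp\le C\ln^3N$.*

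Condition (W) places no restriction on the shape of the prior inside $[-w,w]$.

## 5 Extensions

### 5.1 Delayed Release

The loss in case PD arises because agents react to undated actions from their own stretch. A publisher can prevent this without collecting any more dates.

**Proposition 4** *Modify case PD so that agents $d_k+1,\dots,d_{k+1}$ see only the record as it stood after agent $d_k$. Then $r_n=d_k+1$ for these agents. Under the hypothesis of Proposition 2, $r_n/n\to1$.*

**Proof.** Suppose the record after $d_k$ reveals $S=\sum_{j\le d_k}s_j$, as it does for $k=1$. This sum is sufficient for those signals, so each agent in the next stretch chooses $(S+s_n)/(\tau_0+d_k+1)$. The sum of their actions then reveals the sum of their signals, which completes the induction. Finally, $B_k=o(k)$ and $d_k\ge k$. ■

Only the mean of each stretch is used here. For large $B$, a delayed summary statistic thus supports much faster learning than a live display of all the underlying actions.

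### 5.2 Two States

Proposition 3 also covers the binary-state model with normal signals and belief-revealing actions used in [3].

**Corollary 3** *In case ND, let $\theta$ take two values a distance $t\le c_0/\sqrt{N\ln N}$ apart, each with positive probability, where $N\ge 3$. For every $n\le N$, the Kullback–Leibler divergence between the two conditional laws of $\mathcal I_n$ is at most $Ct^2\ln^3N$. With dates it is $nt^2/2$.*

**Proof.** After centering, both states lie in $[-w,w]$, so (W) holds. Apply Proposition 3 and inequality (9) below, recalling that $\mathrm{KL}\le\chi^2$. ■

## 6 Concluding Remarks

In the two regimes studied here, slow learning does not depend on averaging or on limited inference. Agents who see every action and reason perfectly still lose all but a polylogarithmic number of the signals in an undated stretch.

Three questions remain. First, the power of the logarithm in Proposition 1 lies between one and three, and we do not know its value. Second, the upper bound in Proposition 1 becomes uninformative as $n\to\infty$ with $\tau_0$ fixed, while Proposition 2 needs somewhat more than $\sqrt n$ dated actions. We conjecture that learning with no dates stays polylogarithmic forever, but we have not proved this. Third, our record is public. The argument does not cover Bayesian agents who draw private finite samples from it.

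## 7 Proofs

Write $\varphi_v$ for the $N(0,v)$ density. We use four standard facts.

**(F1)** The normal distribution maximizes entropy for a given variance. Equivalently, if $q$ has mean $\mu$ and variance $M_2$, then $\mathrm{KL}(q\|\varphi_1)\ge\frac12(\mu^2+M_2-1-\ln M_2)$.

**(F2)** (Donsker–Varadhan) $\mathrm{KL}(q'\|q)\ge\int g\,dq'-\ln\int e^g\,dq$ whenever the integrals are finite.

**(F3)** $\int(\sqrt{dq'}-\sqrt{dq})^2\le\mathrm{KL}(q'\|q)\le\chi^2(q'\|q)$.

**(F4)** ([7]) Let $E\theta^2<\infty$, and let $Z_t$ be $t\theta$ plus an independent standard Brownian motion. Then $t\mapsto E\operatorname{Var}(\theta\mid Z_t)$ is continuous on $[0,\infty)$, with derivative $-E[\operatorname{Var}(\theta\mid Z_t)^2]$ for $t>0$.

### Lemma 1

*Part 1: Counting.* Let $\psi_1,\dots,\psi_D$ be probability densities on $\mathbb R$. Let $c_j(A)\ge0$ be measurable functions of a finite multiset $A$, with $\sum_jc_j(A)\le\beta$. We claim that
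$$\int_{\mathbb R^N}\prod_{n=1}^N\Big[\sum_{j=1}^Dc_j(\{u_1,\dots,u_n\})\,\psi_j(u_n)\Big]du\le\beta^N(N+1)^D. \tag{4}$$

For each $j$, draw a stack $U_{j,1},U_{j,2},\dots$ with density $\psi_j$, all draws being independent. For a count vector $z\in\mathbb Z_+^D$, let $A(z)$ be the multiset $\{U_{j,i}:i\le z_j,\ j\le D\}$.

Expand the product in (4) as a sum over label sequences $(j_1,\dots,j_N)$. Fix one sequence, with running count vectors $z^1,\dots,z^N$, and let $u_n$ be the next unused entry of stack $j_n$. The $u_n$ are independent with densities $\psi_{j_n}$, and $\{u_1,\dots,u_n\}=A(z^n)$. So this sequence contributes $E\prod_nc_{j_n}(A(z^n))$ to the integral.

The integral therefore equals $E\sum_{|z|=N}\Phi(z)$, where $|z|=\sum_jz_j$ and
$$\Phi(0)=1,\qquad\Phi(z)=\sum_{j:\,z_j>0}c_j(A(z))\,\Phi(z-e_j).$$
All the weights in this recursion are evaluated at the same multiset $A(z)$. This is where the absence of dates is used. Induction gives $\Phi(z)\le\beta^{|z|}$, and at most $(N+1)^D$ vectors have $|z|=N$. This proves (4).

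*Part 2: A small family of densities.* Let $\delta=L^{-1/2}$. For $\omega\ge\frac18$ and any real $b$, Poisson summation gives
$$\Big|\delta\sum_{j\in\mathbb Z}\varphi_\omega(j\delta-b)-1\Big|\le2\sum_{i\ge1}e^{-2\pi^2i^2\omega L}\le\frac2{N^2-1}\le\frac1N. \tag{5}$$
For $\sigma^2\ge\frac12$, completing the square gives
$$\varphi_{1/4}(u-j\delta)\,\varphi_{\sigma^2-1/4}(j\delta-Y)=\varphi_{\sigma^2}(u-Y)\,\varphi_\omega(j\delta-b),$$
where $\omega=(\sigma^2-\frac14)/(4\sigma^2)\ge\frac18$ and $b$ does not depend on $j$. Summing over $j$ and using (5), we obtain
$$\varphi_{\sigma^2}(u-Y)\le\sum_jc_j\,\varphi_{1/4}(u-j\delta),\qquad c_j=\frac{\delta\,\varphi_{\sigma^2-1/4}(j\delta-Y)}{1-1/N}.$$
A second use of (5) gives $\sum_jc_j\le1+3/N$.

Fix an integer $a\ge1$. For $|u|\le a$, the terms with $|j\delta|>a+\sqrt L$ contribute at most $2\varphi_{1/4}(\sqrt L)\le1/N$. Also, $e^{-Q_n}\le\varphi_{\sigma_n^2}(X_n-Y_n)+1/N$. On $[-a,a]$, the constant $2/N$ equals $4a/N$ times the uniform density.

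On the cube $[-a,a]^N$, each $e^{-Q_n}$ is thus at most a bracket of the form in (4), with
$$\beta=1+7a/N,\qquad D\le2(a+\sqrt L)\sqrt L+2 .$$
The weights depend only on $(Y_n,\sigma_n)$, so they are functions of the multiset. Hence
$$\int_{[-a,a]^N}e^{-\sum_nQ_n}\,du\le H_a\equiv\exp\big(CL^{3/2}(a+\sqrt L)\big).$$

*Part 3: Conclusion.* Let $a(u)$ be the least positive integer that is at least $\max_n|u_n|$. The function $g(u)=2^{-a(u)}e^{-\sum_nQ_n}/H_{a(u)}$ has integral at most one. So $E[g(X)/f(X)]\le1$, and therefore $E\ln(g(X)/f(X))\le0$. Since $a(X)\le1+\max_n|X_n|$, the lemma follows. ■

### Lemma 2

Let $x^*=\max\{0,x_1,\dots,x_N\}$. For $a>0$, let $T$ be the first $n$ with $x_n\ge a$. The event $\{T=n\}$ is determined by $A_{n-1}$ and $x_n$, so it belongs to $\mathcal I_n$. The event $\{T\le N\}=\{x^*\ge a\}$ is determined by $A_N$. Therefore
$$aP(x^*\ge a)\le\sum_{n\le N}E[x_n;T=n]=E[\theta;T\le N]=E[y_N;x^*\ge a].$$
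Integrating over $a$ gives $\frac12E(x^*)^2\le E[y_N^+x^*]$. By Cauchy–Schwarz, $E(x^*)^2\le4E(y_N^+)^2$. Add the corresponding bound for the minimum. ■

### Lemma 3

Put $X_n=x_n/m$ and $Y_n=y_n/m$. By (1), the vector $X$ has a density conditional on $\theta$, and its realized value is $\prod_n\big(\varphi_1(\xi_n)\,m/v_n\big)$. Apply Lemma 1 conditional on $\theta$, and then average over $\theta$. Use $E\xi_n^2=1$ on the left. On the right, Lemma 2 gives $E\max_n|X_n|\le2\sqrt{G_N}$. ■

### Proposition 1

*Part 1: Lower bound.* Let $a_n=\frac1n\sum_{j\le n}\kappa_j$. By convexity, the mean of $A_{n-1}$ has expected squared error at most $a_{n-1}$. Agent $n$ can combine it linearly with $s_n$, so $\kappa_n\le a_{n-1}/(1+a_{n-1})$. It follows that
$$a_n\le a_{n-1}-\frac{a_{n-1}^2}{n(1+a_{n-1})}.$$
Since $a_{n-1}\le a_1=1/(\tau_0+1)<1$, this gives $1/a_n\ge1/a_{n-1}+1/(2n)$. Hence $1/\kappa_n\ge1+1/a_{n-1}\ge\tau_0+\frac12\ln n$.

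*Part 2: Information accounting.* Write $\varepsilon=1/\tau_0=m$. Let $I_n$ and $I_n^+$ be the mutual information between $\theta$ and, respectively, $A_n$ and $\mathcal I_n$. Let $p_n$ and $p_n^+$ be the corresponding posteriors of the standard normal variable $\vartheta=\theta/\sqrt\varepsilon$. The chain rule, conditional independence of the signals, and data processing give
$$I_n^+-I_{n-1}\le\frac\varepsilon2,\qquad I_n^+-I_n=E\,\mathrm{KL}(p_n^+\|p_n),\qquad I_n^+\le\tfrac12\ln(1+n\varepsilon).$$
By (F1),
$$-E\ln(v_n/\varepsilon)\le2I_n^+\le2I_{n-1}+\varepsilon. \tag{6}$$

Put $J_n=I_n/\varepsilon$. We will show that for every $N\ge3$, with $L=\ln N$,
$$J_N\le C(1+N\varepsilon)L^3+C\varepsilon\sum_{n<N}J_n. \tag{7}$$
If $\varepsilon L>\frac14$, this is immediate. Indeed, $J_N\le\ln(1+N\varepsilon)/(2\varepsilon)$, which decreases in $\varepsilon$ and so is at most $CL^2$. Assume from now on that $t_0\equiv2\sqrt{\varepsilon L}\le1$.

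Let $\mu_n$ be the mean of $p_n$, and define
$$\Lambda_n(t)=\ln\int e^{t(\vartheta-\mu_n)}dp_n,\qquad\sigma_n^2=\max\Big\{\frac12,\ \sup_{0<|t|\le t_0}\frac{2\Lambda_n(t)}{t^2}\Big\}.$$
The mean of $p_n^+$ is $\mu_n+\sqrt\varepsilon W_n$. By (F2),
$$\mathrm{KL}(p_n^+\|p_n)\ge\max_{|t|\le t_0}\Big(t\sqrt\varepsilon W_n-\frac{\sigma_n^2t^2}2\Big)\ge\varepsilon\min\Big\{\frac{W_n^2}{2\sigma_n^2},L\Big\}.$$
To see the last step, note that an interior maximum equals $\varepsilon W_n^2/(2\sigma_n^2)$, while a boundary maximum is at least $\sigma_n^2t_0^2/2\ge\varepsilon L$. Summing the increments of $I_n$ gives
$$J_N\le\sum_{n\le N}E\Big[\frac12-\min\Big\{\frac{W_n^2}{2\sigma_n^2},L\Big\}\Big]. \tag{8}$$

*Part 3: The size of $\sigma_n^2$.* Let $M_2$ and $M_3$ be the second and third central moments of $p_n$, and let $\Gamma=\int(\vartheta-\mu_n)^4e^{|\vartheta-\mu_n|}dp_n$. Taylor's theorem and $\ln u\le u-1$ give
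$$\sigma_n^2\le M_2+\mathbf 1\{M_2<\tfrac12\}+t_0|M_3|+t_0^2\Gamma .$$
We bound the expectation of each term.

- We have $EM_2\le1$.
- Since $E\,\mathrm{KL}(p_n\|\varphi_1)=I_n$, (F1) gives $P(M_2<\frac12)\le CI_n$, and also $E\mu_n^2\le2I_n$.
- Write $M_3=\int\vartheta^3dp_n-3\mu_n\int\vartheta^2dp_n+2\mu_n^3$. The first term equals $\int\vartheta^3(\sqrt{p_n}-\sqrt{\varphi_1})(\sqrt{p_n}+\sqrt{\varphi_1})\,d\vartheta$. By Cauchy–Schwarz and (F3), its expected absolute value is at most $\sqrt{4I_nE\vartheta^6}$. Cauchy–Schwarz and $E\mu_n^2\le2I_n$ bound the other two terms. So $E|M_3|\le C\sqrt{I_n}$.
- The function $g(u)=u^4e^{|u|}$ is even and convex. So $E\Gamma\le\frac12Eg(2\vartheta)+\frac12Eg(2\mu_n)\le Eg(2\vartheta)\le C$.

Together these give $E\ln\sigma_n^2\le E\sigma_n^2-1\le C(I_n+\varepsilon L)$.

*Part 4: Conclusion.* Note that $G_N=E\mu_N^2/\varepsilon\le2J_N$. Combining (8), Lemma 3, (6) and Part 3,
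$$J_N\le CL^{3/2}\big(\sqrt{J_N}+\sqrt L\big)+C\varepsilon\sum_{n\le N}J_n+CN\varepsilon L .$$
The last term of the sum satisfies $\varepsilon J_N\le N\varepsilon/2$. Also, $CL^{3/2}\sqrt{J_N}\le\frac12J_N+\frac12C^2L^3$. This proves (7).

Since $J_1,J_2\le1$, the discrete Gronwall inequality gives $J_n\le CL^3e^{CN\varepsilon}$ for all $n\le N$. Finally, Jensen's inequality and (6) give $\kappa_N=Ev_N\ge\varepsilon e^{-2I_N^+}$. Hence
$$r_N\le\frac{e^{2I_N^+}-1}\varepsilon\le\frac{2I_N^+}{\varepsilon}e^{2I_N^+}\le(2J_{N-1}+1)(1+N\varepsilon)\le CL^3e^{CN\varepsilon}.\qquad■$$

### Proposition 3

We prove this before Proposition 2, which uses it. Take $c_0\le\frac1{20}$. The constants $C$ below do not depend on $c_0$, which is fixed at the end. Write $L=\ln N$, and let $F(\theta)=\max_{n\le N}F_n(\theta)$, so that $1\le F(\theta)\le N$. Let $\|\cdot\|_\theta$ be the $L^2(P_\theta)$ norm, and let $\chi_n^2(\theta'\|\theta)$ be the $\chi^2$ divergence of $P_{\theta'}$ from $P_\theta$ on $\mathcal I_n$.

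*Part 1: Expanding the likelihood.* Fix $\theta$ and $t$, and drop the superscript on $h_n^\theta$. Write the likelihood ratio of $P_{\theta+t}$ to $P_\theta$ on $\mathcal I_n$ as
$$\ell_n=1+th_n+\rho_n ,$$
with $\ell_0=1$ and $h_0=\rho_0=0$. Let a bar denote $E_\theta(\cdot\mid A_{n-1})$, and let $e_n=\exp(t\xi_n-t^2/2)$. Then $\ell_n=\bar\ell_{n-1}e_n$ and $h_n=\bar h_{n-1}+\xi_n$, so
$$\rho_n=\bar\rho_{n-1}+(\bar\ell_{n-1}-1)(e_n-1)+(e_n-1-t\xi_n).$$
The three terms are orthogonal, because $\xi_n$ is independent of $A_{n-1}$ and $E_\theta\bar\ell_{n-1}=1$. Therefore
$$\begin{aligned}\|\rho_n\|_\theta^2&\le\|\rho_{n-1}\|_\theta^2+\big(2t^2F(\theta)+2\|\rho_{n-1}\|_\theta^2\big)(e^{t^2}-1)+(e^{t^2}-1-t^2)\\&\le e^{2t^2}\big(\|\rho_{n-1}\|_\theta^2+3t^4F(\theta)\big).\end{aligned}$$
Iterating gives $\|\rho_n\|_\theta\le\sqrt{3NF(\theta)}\,t^2e^{Nt^2}$ for all $t$ and all $n\le N$. In particular,
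$$\|\rho_n\|_\theta\le4c_0|t|\sqrt{F(\theta)}\quad\text{and}\quad\chi_n^2(\theta+t\|\theta)\le2t^2F(\theta)\qquad\text{for }|t|\le2w. \tag{9}$$
For every $t$, data processing gives $\chi_n^2(\theta+t\|\theta)\le e^{Nt^2}$.

*Part 2: $F$ varies by a bounded factor on $[-w,w]$.* Choose $n$ with $F_n(\theta)=F(\theta)$. Let $\hat h$ be $h_n$ clipped to $[-b,b]$, where $b=1/(2w)$. The score is a conditional expectation of an $N(0,n)$ variable, so Jensen's inequality gives $\|h_n-\hat h\|_\theta^2\le Ne^{-b^2/(2N)}\le\frac14$. Thus
$$\tfrac12\sqrt{F(\theta)}\le\|\hat h\|_\theta\le\sqrt{F(\theta)}. \tag{10}$$
For $0<|t|\le2w$ we have $|t|b\le1$, and so
$$3\big|\sqrt{\ell_n}-1\big|\ge\min\{|\ell_n-1|,1\}\ge|t\hat h|-|\rho_n| .$$
By (9) and (10), the Hellinger distance $\|\sqrt{\ell_n}-1\|_\theta$ is at least $\frac1{10}|t|\sqrt{F(\theta)}$. This distance is symmetric in the two states. By (F3), and (9) applied at $\theta+t$, it is also at most $|t|\sqrt{2F(\theta+t)}$. Taking $t=-\theta$ gives
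$$F(\theta)\le200\,F(0)\qquad\text{for }|\theta|\le w. \tag{11}$$
From now on write $F=F(0)$.

*Part 3: Fisher information shows up in actions.* Take the $n$ and $\hat h$ of Part 2 at state $0$. Write $\ell^\theta=1+\theta h_n+\rho^\theta$ for the likelihood ratio of $P_\theta$ to $P_0$. Use (9) for $|\theta|\le w$. For $|\theta|>w$, use the general bound on $\rho_n$, the inequality $\sqrt N|\theta|\le e^{N\theta^2}$, and (W). This gives
$$\int|\theta|\,\|\rho^\theta\|_0\,dp\le(4c_0+\sqrt3w^2)\,m\sqrt F\le\tfrac14m\sqrt F .$$
The prior has mean zero and $\hat hh_n\ge\hat h^2$. Hence, by (10),
$$E[\theta\hat h]=\int\theta\,E_0[\hat h\ell^\theta]\,dp\ge m\|\hat h\|_0\Big(\|\hat h\|_0-\tfrac14\sqrt F\Big)\ge\frac{mF}8 .$$

For $|\theta|\le w$, (9) gives
$$E_\theta\hat h^2\le\|\hat h\|_0^2+b\|\hat h\|_0\|\ell^\theta-1\|_0\le(1+1/\sqrt2)F .$$
The other states contribute at most $b^2w^2=\frac14$ to $E\hat h^2$. So $E\hat h^2\le2F$. Since $E[\theta\hat h]=E[x_n\hat h]$, Cauchy–Schwarz yields
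$$F\le128\max_{n\le N}Ex_n^2/m^2. \tag{12}$$

*Part 4: Two error bounds.* For $n\le N$, define
$$\Delta_n=\iint\Big(2+\frac{\theta^2+\theta'^2}m\Big)\chi_n^2(\theta'\|\theta)\,dp(\theta)\,dp(\theta').$$
On $[-w,w]^2$, (9) and (11) give $\chi_n^2\le Cw^2F$. Elsewhere, the integrand is at most $2k(\theta)k(\theta')$, where $k(\theta)=(1+\theta^2/m)e^{2N\theta^2}$. By (W), $\int k\,dp\le C$ and this region contributes at most $Cw^2$. So $\Delta_n\le Cw^2F$, and
$$\sum_{n\le N}\Delta_n\le Cc_0^2F. \tag{13}$$
We claim that
$$-E\ln(v_n/m)\le\Delta_n\qquad\text{and}\qquad E(x_n-y_{n-1})^2\le m^2(1+\Delta_n). \tag{14}$$

For the first bound, let $\lambda(\theta)=dP_\theta/dP$ on $\mathcal I_n$, where $P=\int P_\theta\,dp$. This is the posterior density relative to $p$, so
$$\frac{v_n}m=\iint\lambda(\theta)\lambda(\theta')\,\frac{(\theta-\theta')^2}{2m}\,dp(\theta)\,dp(\theta').$$
The weighting measure is a probability measure with marginals $\frac12(1+\theta^2/m)\,dp$. By Jensen's inequality,
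$$\ln(v_n/m)\ge\int(1+\theta^2/m)\ln\lambda(\theta)\,dp .$$
Convexity and (F3) give $-E\ln\lambda(\theta)=\mathrm{KL}(P\|P_\theta)\le\int\chi_n^2(\theta'\|\theta)\,dp(\theta')$, with the divergence taken on $\mathcal I_n$. This proves the first bound.

For the second bound, let $q=E(\theta^2\mid\mathcal I_n)$, which is square integrable by (W). For $t\in[0,1]$, let $Z_t$ be $ts_n$ plus an independent Brownian bridge. Then
$$\operatorname{Var}(\theta\mid A_{n-1},Z_t)\le E(\theta^2\mid A_{n-1},Z_t)=E(q\mid A_{n-1},Z_t).$$
Applying (F4) conditional on $A_{n-1}$,
$$E(x_n-y_{n-1})^2=\int_0^1E\big[\operatorname{Var}(\theta\mid A_{n-1},Z_t)^2\big]dt\le Eq^2=m^2+\operatorname{Var}q .$$
Next, $|E_{\theta'}q-E_\theta q|\le\big(\chi_n^2(\theta'\|\theta)\operatorname{Var}_\theta q\big)^{1/2}$. By Cauchy–Schwarz,
$$\operatorname{Var}q=\operatorname{Cov}(\theta^2,q)=\iint\theta'^2\,(E_{\theta'}q-E_\theta q)\,dp(\theta)\,dp(\theta')\le(m\Delta_n)^{1/2}(m\operatorname{Var}q)^{1/2}.$$
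So $\operatorname{Var}q\le m^2\Delta_n$, which completes the proof of (14).

*Part 5: Conclusion.* Let $3\le n\le N$. Apply (2), then (14), then Lemma 3 with horizon $n$ and $\sigma_j=1$. This gives
$$G_n\le\sum_{j\le n}\big(1+\Delta_j-EW_j^2\big)\le3\sum_{j\le n}\Delta_j+CL^{3/2}\big(\sqrt{G_n}+\sqrt L\big).$$
By (13), $G_n\le CL^3+Cc_0^2F$. The same bound holds for $n\le2$, directly from (2) and (14).

By (14), $Ex_n^2/m^2\le G_{n-1}+1+\Delta_n$. So (12) gives $F\le CL^3+Cc_0^2F$. Fix $c_0$ small enough that $Cc_0^2\le\frac12$. Since $F$ is finite, $F\le CL^3$, and (11) extends this to $|\theta|\le w$. The remaining states contribute at most $Nw^2\le1$ to $\int F_n\,dp$. ■

### Proposition 2

*Part 1: Lower bound.* Let $\mathcal G_k$ be the information in the record just after agent $d_k$ acts. These form a filtration. The record that a dated agent saw can be read off every later record, so by (1) her action reveals her signal. Agent $n$ therefore knows the signals of all $K_n$ dated agents up to $n$, and $r_n\ge K_n$.

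*Part 2: Reduction to stretches.* Let $\pi_k$ be the posterior of $\theta$ given $\mathcal G_k$, with mean $z_k$ and variance $m_k$. Conditional on $\mathcal G_k$, agents $d_k+1,\dots,d_{k+1}$ play the ND game with prior $\pi_k$. The information of the last of them is exactly $\mathcal G_{k+1}$. Let $h^{(k)}_i$ be the score, at the true state, of the $i$th agent in this game.

Fix $n$ with $d_k<n\le d_{k+1}$. Let $h$ be the expectation of $\sum_{j\le n}\xi_j$ given $\theta$ and agent $n$'s information. Given $\theta$, later stretches depend on earlier signals only through the record. Hence
$$h=\xi_1+\sum_{j<k}h^{(j)}_{B_j}+h^{(k)}_{n-d_k}.$$
The terms are orthogonal, since each $h^{(j)}_i$ has mean zero given $(\theta,\mathcal G_j)$.

We now use the van Trees inequality [6], which has a short direct proof here. Let $\hat\theta$ be the posterior mean given $s_1,\dots,s_n$, and put
$$U=\sum_{j\le n}\xi_j-\tau_0\theta=(\tau_0+n)(\hat\theta-\theta).$$
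Since $x_n$ is a function of these signals, $1=E[(x_n-\theta)U]=E[(x_n-\theta)(h-\tau_0\theta)]$. Cauchy–Schwarz and $E[h\theta]=0$ give $1\le\kappa_n(Eh^2+\tau_0)$. Therefore
$$r_n\le Eh^2\le1+\sum_{j\le K_n}\max_{i\le B_j}E\big(h_i^{(j)}\big)^2. \tag{15}$$

*Part 3: Late stretches satisfy (W) with high probability.* Let $N=B_k+2$ and $w=c_0/\sqrt{N\ln N}$. The hypothesis on $B_k$ implies that $kw^2/\ln k\to\infty$. It also implies that $2N+1\le k/32$ and $d_k\le k^2$ for large $k$.

Let $\zeta$ be $\theta$ minus its posterior mean given only the first $k$ dated signals. Then $\zeta\sim N(0,1/(\tau_0+k))$, and $\theta-z_k=\zeta-E(\zeta\mid\mathcal G_k)$. By convexity,
$$Ee^{k(\theta-z_k)^2/16}\le Ee^{k\zeta^2/4}\le\sqrt2 .$$
Because $\mathcal G_k$ is determined by the first $d_k$ signals, the law of total variance gives $m_k\ge1/(\tau_0+d_k)$ almost surely.

Consider the left side of (W) for the centered version of $\pi_k$. For large $k$, its expectation is at most
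$$(1+\tau_0+d_k)\,E\big[e^{(2N+1)(\theta-z_k)^2};\,|\theta-z_k|>w\big]\le\sqrt2\,(1+\tau_0+k^2)\,e^{-kw^2/32}.$$
This tends to zero faster than any power of $k$. By Markov's inequality, (W) fails with probability at most $1/N$ for all large $k$.

When (W) holds, Proposition 3 gives $E[(h_i^{(k)})^2\mid\mathcal G_k]\le C\ln^3N$ for every $i\le B_k$. When it fails, this conditional expectation is at most $N$. So for all large $k$,
$$\max_{i\le B_k}E\big(h_i^{(k)}\big)^2\le C\ln^3(B_k+2).$$
The finitely many earlier stretches contribute a constant to (15). This proves the upper bound. ■
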